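# High-dimensional ridge regression with random features for adaptively sampled data: when can the variance profile be frozen?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The risks of random features ridge regression with non-identically distributed data have been studied for a variance profile that is fixed before sampling. We ask what happens when the covariance of each sample is chosen after looking at the earlier samples and at the random weights. We take conditionally Gaussian covariates, a smooth odd activation, and $n$, $p$, $m$ growing proportionally. The covariances need not commute, but they lie in a prescribed linear space of dimension $d$. We prove that, for every sampling rule, the training and test risks averaged over $r$ responses are asymptotically those of independent data with the realized covariances, provided that $d=o(nr)$. For a single response, this gives the condition $d=o(n)$ for rules that see the labels, and $d=o(n^2)$ for rules that do not. These thresholds are sharp: at each of them, we construct an adaptive rule that beats every fixed design. Diagonal variance profiles lie between the two thresholds, so they can be adapted freely to past covariates and to the weights, but not to past labels.

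## 1 Introduction

Consider a regression problem with training pairs $(x_i,y_i)_{1\le i\le n}$ in $\mathbb R^p\times\mathbb R$. The random features (RF) model [19] fits a predictor $x\mapsto\theta^\top h(Wx/\sqrt p)$, where $W\in\mathbb R^{m\times p}$ is random and the activation $h$ acts entrywise. Let $X$ have rows $x_i^\top$, and put $Y=(y_i)$ and $H=h(WX^\top/\sqrt p)$. The ridge estimator with parameter $\lambda>0$ is
$$
\hat\theta=\arg\min_{\theta\in\mathbb R^m}\ \frac1n|Y-H^\top\theta|^2+\lambda|\theta|^2. \tag{1.1}
$$
For iid data, its risks are well understood when $n,p,m$ grow proportionally [12, 13]. Dabo and Bigot [5] study them for the non-identically distributed data
$$
x_i=\Sigma_i^{1/2}x_i',\qquad y_i=\beta^\top x_i+\sigma\epsilon_i,
$$
where the $\Sigma_i$ are diagonal. Their diagonals form the variance profile of $X$. This profile is deterministic, as are the class labels in their mixture example.

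Data are often non-identically distributed because the sampling reacts to what has already been observed. This happens in volatility models, in curriculum learning and in active learning. The profile is then random, and it is correlated with the entries of $X$ and possibly with $W$. This paper answers the following question.

> Can one record the covariances that were actually used, and compute the risks as if they had been fixed in advance?

### 1.1 Main contributions and related works

#### 1.1.1 Adaptive variance profiles

A *design* $\boldsymbol\Sigma$ is a list of training and test covariances. For a deterministic design, $E_{train}(\boldsymbol\Sigma)$ and $E_{test}(\boldsymbol\Sigma)$ denote the expected risks, which are the quantities studied in [5]. A *rule* chooses each $\Sigma_i$ as a measurable function of the past. We assume no continuity, stationarity or mixing, and the realized design need not converge.

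We say that the design can be *frozen* if the actual risks are asymptotically equal to $E_{train}$ and $E_{test}$ evaluated at the realized design. Any asymptotic equivalent that holds uniformly over fixed designs then carries over to the adaptive data.

#### 1.1.2 A threshold on the dimension

Suppose that the covariances are bounded and belong to a prescribed linear space of dimension $d$, and that $r$ responses are observed with each $x_i$. Theorem 3.1 shows that every design can be frozen when
$$
d=o(nr).
$$
If the rule ignores the labels, one can add $n$ auxiliary responses without changing it, and the condition becomes $d=o(n^2)$ (Corollary 3.1). Theorem 3.3 shows that neither condition can be weakened, even to an arbitrarily small constant multiple of $nr$ or $n^2$.

#### 1.1.3 Application to mixture models and diagonal profiles

For one response, the answer to our question is as follows.

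| Admissible covariances | $d$ | Rule ignores labels | Rule sees labels |
|---|---|---|---|
| $K=o(n)$ prescribed classes | at most $K$ | yes | yes |
| Diagonal matrices | $p$ | yes | no in general |
| All covariance matrices | $p(p+1)/2$ | no in general | no in general |

Thus the classes in the mixture example of [5] may be selected by any active learning algorithm. The restriction of [5] to diagonal matrices is enough for robustness to label-blind adaptation, but not to adaptation that uses the labels. The latter failure cannot be seen in the limiting spectrum of $H$ (Remark 4.1).

#### 1.1.4 Earlier work on heterogeneous and dependent data

Deterministic equivalents for independent vectors with different covariances are classical [9, 22]. They have been used for linear ridge regression in [4] and extended to a vanishing ridge in [10]. Multiple descent for heterogeneous linear RF models is studied in [15]. Exact risks are also known for linearly dependent samples [2, 10, 16]. In all these works, the covariance structure is fixed before sampling.

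Spectral limits for martingale entries are obtained in [1, 14], under hypotheses that make the conditional variances asymptotically deterministic. Ding and Zheng [8] show that a non-diagonal volatility model can violate the Marchenko–Pastur law. They detect this through the second spectral moment, as we do in Section 5.2. Lin et al. [11] bound estimation errors when only some coordinates of a linear design are adaptive.

Our comparison with the frozen design is a form of decoupling of tangent sequences [7]. General decoupling inequalities lose constant factors, whereas we need asymptotic equality. We know of no earlier exact RF risk asymptotics under arbitrary adaptive covariances, and of no earlier version of the thresholds above.

#### 1.1.5 Characteristics and the linear-plus-chaos approximation

Deleting one sample may change all later covariances, so the usual leave-one-out arguments are unavailable. Instead, we follow a log-determinant and the ridge objective as the samples arrive, viewing both as functions of a matrix-valued penalty. The first approximately solves a Hamilton–Jacobi equation, and the second is transported along its characteristics. These characteristics depend on the future, which we handle with a martingale estimate that is uniform in the penalty. The idea of enriching a free energy to obtain such an equation comes from mean-field models (see [17]). For characteristics in random matrix theory, see [21].

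For the nonlinearity, we use the linear-plus-chaos approximation [18, 3, 6] at the level of covariance matrices. We prove a version that holds simultaneously for all admissible covariances, including those chosen as functions of $W$.

### 1.2 Organization of the paper

Section 2 gives the notation and assumptions, and Section 3 states the results. Section 4 proves the positive results. Section 5 constructs the rules that establish sharpness. The Appendix contains two elementary proofs and the extension to polynomial activations.

## 2 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The mean of the $r$ largest singular values of $B$ is denoted by $\|B\|_{(r)}$. It is a norm, and
$$
\|B\|_{(r)}\le\min\big(\|B\|,\ \|B\|_F/\sqrt r\big).
$$
The parameters $\lambda,\alpha,\gamma>0$ and $\sigma\ge0$ are fixed. Positive constants $c,C$ do not depend on $n$, $r$, $d$ or the rule.

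**Assumption 2.1.** The ratios $p/n$ and $m/n$ stay in a compact subset of $(0,\infty)$, and $1\le r\le n$.

**Assumption 2.2.** The activation $h$ is odd and $C^3$, and $h',h'',h'''$ are bounded.

**Assumption 2.3.** All training and test covariances belong to
$$
\mathcal K=\{\Sigma\in\mathcal S:\ 0\preceq\Sigma\preceq\gamma^2I_p\},
$$
where $\mathcal S$ is a deterministic linear space of symmetric matrices of dimension $d$.

**Assumption 2.4.** There is a filtration $(\mathcal F_i)_{0\le i\le n}$ with the following properties.

- The matrix $W$ has iid $\mathcal N(0,1)$ entries. The vectors $\beta_1,\dots,\beta_r$ are iid $\mathcal N(0,\alpha^2I_p/p)$ and independent of $W$. All of them are $\mathcal F_0$-measurable.
- The matrix $\Sigma_i$ is $\mathcal F_{i-1}$-measurable. The vector $(x_i',\epsilon_i)\sim\mathcal N(0,I_{p+r})$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.
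- The data are $x_i=\Sigma_i^{1/2}x_i'$ and $y_{il}=\beta_l^\top x_i+\sigma\epsilon_{il}$ for $l\le r$.
- The test covariances $\tilde\Sigma_1,\dots,\tilde\Sigma_{\tilde n}$ are $\mathcal F_n$-measurable.

Let $\hat\theta_l$ be the estimator (1.1) for $Y_l=(y_{il})_i$. Given $\mathcal F_n$, let $(\tilde x_j,\tilde y_j)$ be a new sample with covariance $\tilde\Sigma_j$. The risks are
$$
R_{train}=\frac1{nr}\sum_l|Y_l-H^\top\hat\theta_l|^2,\qquad
R_{test}=\frac1{\tilde nr}\sum_{j,l}\mathbb E\Big[\big(\tilde y_{jl}-\hat\theta_l^\top h(W\tilde x_j/\sqrt p)\big)^2\,\Big|\,\mathcal F_n\Big].
$$
For a deterministic design $\boldsymbol\Sigma=((\Sigma_i),(\tilde\Sigma_j))$ and $\bullet\in\{train,test\}$, we put $E_\bullet(\boldsymbol\Sigma)=\mathbb ER_\bullet$. This function does not depend on $r$.

**Definition 2.1.** A rule is *label-blind* if there are $\sigma$-fields $\mathcal G_i\subset\mathcal F_i$, increasing in $i$, such that:

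- $W$ is $\mathcal G_0$-measurable, $x_i'$ is $\mathcal G_i$-measurable, $\Sigma_i$ is $\mathcal G_{i-1}$-measurable, and the test covariances are $\mathcal G_n$-measurable;
- the collection of all $\beta_l$ and $\epsilon_i$ is independent of $\mathcal G_n$.

**Remark 2.1 (Scope of the assumptions).** A general rule may even know the $\beta_l$. We impose no row-stochasticity and no lower bound on the covariances. It is essential that $\mathcal S$ be prescribed in advance: each counterexample in Section 5 uses only two distinct covariances in any given run. Non-Gaussian entries, non-odd activations and the limit $\lambda\to0$ are not treated.

For $t\ge0$ and $\xi\sim\mathcal N(0,1)$, define
$$
\theta_{lin}(t)=\mathbb Eh'(\sqrt t\,\xi),\qquad
\theta_{chaos}^2(t)=\mathbb Eh(\sqrt t\,\xi)^2-t\,\theta_{lin}(t)^2\ge0 .
$$
Both are Lipschitz on bounded intervals, since $\frac{d}{dt}\mathbb Ef(\sqrt t\xi)=\frac12\mathbb Ef''(\sqrt t\xi)$. Our $\theta_{chaos}^2$ is the variance of the nonlinear part of $h$, as in [3]. It differs from the expression printed in [5], whose formulas we do not use.

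Let $N=m+r$. We split $N\times N$ matrices into blocks of sizes $m$ and $r$, and we put $\Lambda=\mathrm{diag}(\lambda I_m,0)$. For $M\succeq\Lambda$, define
$$
F(M)=\frac1n\log\det M_{11},\qquad T(M)=\frac1r\operatorname{Tr}\big(M_{22}-M_{21}M_{11}^{-1}M_{12}\big),
$$
$$
G(M)=\mathrm{diag}(M_{11}^{-1},0),\qquad U(M)=\begin{pmatrix}-M_{11}^{-1}M_{12}\\ I_r\end{pmatrix}.
$$
The derivative in a symmetric direction $B$ is denoted by $\partial_B$. The next two lemmas are proved in the Appendix.

**Lemma 2.1.** *Let $M\succeq\Lambda$ and $\|M\|\le\rho$.*

*(i) We have $T=\frac1r\operatorname{Tr}U^\top MU$, $\ \partial_BF=\frac1n\operatorname{Tr}GB$ and $\partial_BT=\frac1r\operatorname{Tr}U^\top BU$. Both derivatives are nonnegative if $B\succeq0$, and both are bounded in absolute value by $C_\rho\|B\|_{(r)}$.*

*(ii) We have $\|G\|\le1/\lambda$ and $\|U\|\le C_\rho$. The derivatives of $F$ and $T$ of orders one to three, in directions of operator norm at most one, are bounded by $C_\rho$.*

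*(iii) For $z\in\mathbb R^N$ and $q=z^\top Gz/n$,*
$$
F\Big(M+\frac{zz^\top}n\Big)-F(M)=\frac{\log(1+q)}n,\qquad
T\Big(M+\frac{zz^\top}n\Big)-T(M)=\frac{|U^\top z|^2}{nr(1+q)}.
$$

Given $A\succeq\Lambda$, matrices $0\preceq\Xi_i^\lozenge\preceq\kappa I_N$ and $v\in(0,\infty)^n$, put
$$
A[v]=A+\frac1n\sum_{i=1}^nv_i\Xi_i^\lozenge,\qquad
\Phi_A(v)=F(A[v])+\frac1n\sum_{i=1}^n(v_i-1-\log v_i).
$$

**Lemma 2.2.** *The function $\Phi_A$ has a unique minimizer $v^\square=v^\square(A)$. It is the unique positive solution of*
$$
\frac1{v_i}=1+\frac1n\operatorname{Tr}\big(\Xi_i^\lozenge\,G(A[v])\big),\qquad1\le i\le n. \tag{2.1}
$$
*It belongs to $[v_{\min},1]^n$, where $v_{\min}=(1+\kappa m/(n\lambda))^{-1}$. For every $v$ in this cube,*
$$
\Phi_A(v)-\Phi_A(v^\square)\ge\frac{v_{\min}}{2n}|v-v^\square|^2. \tag{2.2}
$$

We also use the following standard facts; see [20].

- An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{f-\mathbb Ef}\le e^{L^2/2}$.
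- A subset of a ball of radius $\rho$ in a $d$-dimensional normed space has an $\varepsilon$-net with at most $(1+2\rho/\varepsilon)^d$ points.
- A standard Gaussian $N\times p$ matrix has norm at most $C_0\sqrt p$ with probability at least $1-e^{-cn}$, and its norm divided by $\sqrt p$ has bounded moments.

## 3 Main results

### 3.1 Equivalence with the frozen design

**Theorem 3.1.** *Suppose that Assumptions 2.1 to 2.4 hold and that $d=o(nr)$. Then, for every sequence of rules,*
$$
\mathbb E\,\big|R_\bullet-E_\bullet(\boldsymbol\Sigma)\big|\longrightarrow0,\qquad\bullet\in\{train,test\},
$$
*where $\boldsymbol\Sigma$ is the realized design.*

**Corollary 3.1.** *Suppose that Assumptions 2.1 to 2.4 hold with $r=1$, that the rule is label-blind, and that $d=o(n^2)$. Then*
$$
\mathbb E\,\big|\mathbb E[R_\bullet\mid\mathcal G_n]-E_\bullet(\boldsymbol\Sigma)\big|\longrightarrow0 .
$$
*This remains true if $h$ is only assumed to be odd and $C^3$ with $h'$ of polynomial growth. In particular, it holds for the odd polynomials considered in [5].*

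In both settings, adaptivity brings no asymptotic benefit. Indeed, let $\mathcal D$ be any set of admissible designs, describing for example a sampling budget. Every rule with values in $\mathcal D$ satisfies
$$
\inf_{\mathcal D}E_\bullet-o(1)\le\mathbb ER_\bullet\le\sup_{\mathcal D}E_\bullet+o(1). \tag{3.1}
$$

### 3.2 A fixed-point equivalent for adapted vectors

Theorem 3.1 rests on a result for general adapted vectors. We write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$.

**Assumption 3.1.** The vectors $z_1,\dots,z_n\in\mathbb R^N$ are adapted to $(\mathcal F_i)$, and the following holds for a constant $\kappa$.

(a) The matrices $\Xi_i=\mathbb E_{i-1}z_iz_i^\top$ satisfy $\|\Xi_i\|\le\kappa$. The conditional law of $z_i$ satisfies, for every $L$ and every $L$-Lipschitz $f$,
$$
\mathbb E_{i-1}\exp\big(f(z_i)-\mathbb E_{i-1}f(z_i)\big)\le e^{\kappa L^2}.
$$

(b) There is an $\mathcal F_0$-measurable space $\mathcal V$ of symmetric matrices, of dimension at most $d_0=o(nr)$. There are $\mathcal F_{i-1}$-measurable matrices $\Xi_i^\lozenge\in\mathcal V$ with $0\preceq\Xi_i^\lozenge\preceq\kappa I_N$, such that $\max_i\|\Xi_i-\Xi_i^\lozenge\|_{(r)}\to0$ in probability.

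Put $S_k=\frac1n\sum_{i\le k}z_iz_i^\top$ and $\mathcal A_\rho=\{\Lambda+B:\ B\in\mathcal V,\ 0\preceq B\preceq\rho I_N\}$.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, in probability,*
$$
\sup_{A\in\mathcal A_\kappa}\Big(\big|F(A+S_n)-\Phi_A(v^\square)\big|+\big|T(A+S_n)-T(A[v^\square])\big|\Big)\longrightarrow0 .
$$

Equation (2.1) is the usual fixed-point equation for independent vectors [22]. Here its coefficients are random and depend on the data.

### 3.3 Sharpness of the thresholds

Take the test covariance to be $I_p$. Let $\mathcal D_0$ be the set of all designs with $0\preceq\Sigma_i\preceq2I_p$ and $\operatorname{Tr}\Sigma_i=p$, with no subspace constraint. We say that a sequence of rules *beats all fixed designs* if it takes values in $\mathcal D_0$ and, for every sufficiently large fixed $\lambda$,
$$
\limsup_{n\to\infty}\Big(\mathbb ER_{test}-\inf_{\mathcal D_0}E_{test}\Big)<0 .
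$$
Such rules violate (3.1), so their designs cannot be frozen.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\delta>0$.*

*(i) If $\theta_{lin}(1)\ne0$, there is $\varepsilon_0>0$ such that, whenever $r\le\varepsilon_0n$, some rule with $d\le\delta nr$ beats all fixed designs. It uses only past covariates and labels. For $r=1$, its covariances are diagonal.*

*(ii) If $h(t)=t$, some label-blind rule with $d\le\delta n^2$ beats all fixed designs. It uses only past covariates.*

For $r>\varepsilon_0n$, part (ii) with $\delta\varepsilon_0$ in place of $\delta$ gives $d\le\delta nr$. The condition in Theorem 3.1 is therefore sharp for every $1\le r\le n$.

## 4 Proof of the main results

### 4.1 Derivation of the fixed-point equivalent using characteristics

We prove Theorem 3.2. We condition on $\mathcal F_0$ when choosing nets, so that $\mathcal V$ can be treated as deterministic.

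**Step 1: norm bounds.** By Assumption 3.1(a), $\mathbb E_{i-1}e^{c(u^\top z_i)^2}\le2$ for every unit vector $u$. Hence $\mathbb Ee^{cn\,u^\top S_nu}\le2^n$, and a $1/4$-net of the sphere gives
$$
\mathbb P(\|S_n\|>\rho)\le9^N2^ne^{-cn\rho/2}. \tag{4.1}
$$
Also, $|z_i|$ has conditional mean at most $\sqrt{\kappa N}$ and sub-Gaussian deviations. We can therefore fix a constant $\rho$ so large that (4.1) is at most $e^{-n}$ and
$$
\mathbb E_{i-1}\big[|z_i|^2\,\mathbf 1_{|z_i|^2>\rho n}\big]\le Ce^{-cn}. \tag{4.2}
$$
The events $\mathcal E_i=\{\|S_i\|\le\rho\}$ decrease with $i$.

**Step 2: increments at a fixed penalty.** For $A\in\mathcal A_{3\kappa}$, put
$$
\phi_i(A)=\partial_{\Xi_i^\lozenge}F(A+S_{i-1}),\qquad\chi_i(A)=\partial_{\Xi_i^\lozenge}T(A+S_{i-1}),
$$
and define the errors
$$
\begin{aligned}
\Delta_k^F(A)&=F(A+S_k)-F(A)-\frac1n\sum_{i\le k}\log(1+\phi_i(A)),\\
\Delta_k^T(A)&=T(A+S_k)-T(A)-\frac1n\sum_{i\le k}\frac{\chi_i(A)}{1+\phi_i(A)}.
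\end{aligned}
$$
Fix $A$ and work on the event $\mathcal E_{i-1}\in\mathcal F_{i-1}$. Evaluate $G$ and $U$ at $A+S_{i-1}$, and set
$$
q(z)=\frac{z^\top Gz}n,\qquad f(z)=\log(1+q(z)),\qquad g(z)=\frac{|U^\top z|}{\sqrt{r(1+q(z))}}.
$$
Let $\pi$ be the projection onto the ball of radius $\sqrt{\rho n}$. On $\mathcal E_n$ we have $\pi z_i=z_i$. By Lemma 2.1(iii), the increments of $F$ and $T$ at step $i$ are then $f(z_i)/n$ and $g(\pi z_i)^2/n$.

The functions $\sqrt q$, $f$ and $(1+q)^{-1/2}$ are $C/\sqrt n$-Lipschitz. The function $|U^\top z|/\sqrt r$ is $C/\sqrt r$-Lipschitz, and it is at most $C\sqrt{n/r}$ on the ball. Consequently $g\circ\pi$ is $C/\sqrt r$-Lipschitz.

We first compute the conditional means. The variables $q(z_i)$ and $|U^\top z_i|^2/r$ have the bounded conditional means $\partial_{\Xi_i}F$ and $\partial_{\Xi_i}T$. By concentration, the first has conditional variance at most $C/n$, and the second has conditional second moment at most $C$. The Cauchy–Schwarz inequality, (4.2) and Lemma 2.1(i) give
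$$
\mathbb E_{i-1}f(z_i)=\log(1+\phi_i(A))+O(\eta_n),\qquad
\mathbb E_{i-1}g(\pi z_i)^2=\frac{\chi_i(A)}{1+\phi_i(A)}+O(\eta_n), \tag{4.3}
$$
where $\eta_n=n^{-1/2}+\max_j\|\Xi_j-\Xi_j^\lozenge\|_{(r)}$.

For the fluctuations, write $g(\pi z_i)=\bar g+\zeta$, where $\bar g\le C$ is the conditional mean. Then $\sqrt r\,\zeta$ is conditionally centered and sub-Gaussian with a bounded constant. The centered square is
$$
D_i=g(\pi z_i)^2-\mathbb E_{i-1}g(\pi z_i)^2=2\bar g\zeta+\zeta^2-\mathbb E_{i-1}\zeta^2 .
$$
It follows that $\mathbb E_{i-1}e^{tD_i}\le e^{Ct^2/r}$ for $|t|\le cr$. Since $r\le n$, the same bound holds for $f(z_i)-\mathbb E_{i-1}f(z_i)$.

Multiply these martingale differences by $\mathbf 1_{\mathcal E_{i-1}}$ and apply the maximal inequality for exponential supermartingales, with $|t|$ a small multiple of $\varepsilon r$. Together with (4.3), this gives, for $0<\varepsilon\le1$,
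$$
\mathbb P\Big(\mathcal E_n,\ \max_k\big(|\Delta_k^F(A)|+|\Delta_k^T(A)|\big)>\varepsilon+C\eta_n\ \Big|\ \mathcal F_0\Big)\le4e^{-c\varepsilon^2nr}. \tag{4.4}
$$

**Step 3: uniformity in the penalty.** On $\mathcal E_n$, Lemma 2.1(ii) bounds the first two derivatives of $\Delta_k^F$ and $\Delta_k^T$ by $C$ on $\mathcal A_{3\kappa}$. This set has an $\varepsilon$-net in operator norm with at most $(C/\varepsilon)^{d_0}$ points. Since $d_0=o(nr)$, a union bound in (4.4) for each fixed $\varepsilon$ yields
$$
\delta_n:=\frac1n+\max_k\sup_{\mathcal A_{3\kappa}}\big(|\Delta_k^F|+|\Delta_k^T|\big)\longrightarrow0\quad\text{in probability.}
$$
The rest of the proof is deterministic, on the event $\mathcal E_n\cap\{\delta_n\le1\}$.

Let $\Delta_k$ be either error. Take $A\in\mathcal A_{2\kappa}$ and $B\in\mathcal V$ with $0\preceq B\preceq\kappa I_N$. Taylor's formula between $A$ and $A+\sqrt{\delta_n}B$ gives
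$$
|\partial_B\Delta_k(A)|\le C\sqrt{\delta_n}. \tag{4.5}
$$

**Step 4: penalties that depend on the future.** Take any $A\in\mathcal A_\kappa$ and any $v\in(0,1]^n$. Both may depend on all the data. Put
$$
A_k=A+\frac1n\sum_{i>k}v_i\Xi_i^\lozenge\in\mathcal A_{2\kappa},
$$
so that $A_n=A$ and $A_0=A[v]$. The definition of $\Delta^F_k$ and Taylor's formula give, respectively,
$$
\begin{aligned}
F(A_k+S_k)-F(A_k+S_{k-1})&=\tfrac1n\log(1+\phi_k(A_k))+\Delta^F_k(A_k)-\Delta^F_{k-1}(A_k),\\
F(A_k+S_{k-1})-F(A_{k-1}+S_{k-1})&=-\tfrac1nv_k\phi_k(A_k)+O(n^{-2}).
\end{aligned}
$$
Since $\Delta_0=0$, summation by parts and (4.5) give
$$
\sum_{k=1}^n\big[\Delta_k(A_k)-\Delta_{k-1}(A_k)\big]
=\Delta_n(A_n)+\sum_{k=1}^n\big[\Delta_{k-1}(A_{k-1})-\Delta_{k-1}(A_k)\big]=O(\sqrt{\delta_n}).
$$
We sum over $k$, and argue in the same way for $T$. Uniformly in $A$ and $v$, we obtain
$$
F(A+S_n)=F(A[v])+\frac1n\sum_k\big[\log(1+\phi_k(A_k))-v_k\phi_k(A_k)\big]+O(\sqrt{\delta_n}), \tag{4.6}
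$$
$$
T(A+S_n)=T(A[v])+\frac1n\sum_k\chi_k(A_k)\Big[\frac1{1+\phi_k(A_k)}-v_k\Big]+O(\sqrt{\delta_n}). \tag{4.7}
$$

**Step 5: two choices of weights.** For $\phi\ge0$ and $u>0$, we have
$$
\log(1+\phi)-u\phi\le u-1-\log u,
$$
with equality at $u=1/(1+\phi)$. Taking $v=v^\square$ in (4.6) therefore gives
$$
F(A+S_n)\le\Phi_A(v^\square)+C\sqrt{\delta_n}.
$$
The matrix $A_k$ involves only the weights of index greater than $k$. We may thus define $\hat v\in[v_{\min},1]^n$ by the backward recursion
$$
\hat v_k=\frac1{1+\phi_k(A_k)},\qquad k=n,n-1,\dots,1 .
$$
For this choice, (4.6) and (4.7) become
$$
F(A+S_n)=\Phi_A(\hat v)+O(\sqrt{\delta_n}),\qquad T(A+S_n)=T(A[\hat v])+O(\sqrt{\delta_n}).
$$
Hence $0\le\Phi_A(\hat v)-\Phi_A(v^\square)\le C\sqrt{\delta_n}$, which proves the assertion for $F$. By (2.2),
$$
\|A[\hat v]-A[v^\square]\|\le\kappa\,|\hat v-v^\square|/\sqrt n\le C\delta_n^{1/4}.
$$
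Lemma 2.1(ii) now gives the assertion for $T$. ∎

### 4.2 Derivation of a uniform linear-plus-chaos approximation

We return to the RF model and assume $d=o(nr)$. We treat the responses as $r$ additional neurons with a linear activation.

Let $W_\beta$ have rows $\sqrt p\,\beta_l^\top/\alpha$. Stacking $W$ above $W_\beta$ gives a standard Gaussian matrix $\mathbf W\in\mathbb R^{N\times p}$, with rows $w_a^\top$. Put $h_a=h$ for $a\le m$ and $h_a(t)=\alpha t$ for $a>m$. The features and responses of sample $i$ form the vector
$$
z_i=\big(h_a(w_a^\top x_i/\sqrt p)\big)_{a\le N}+\sigma(0,\epsilon_i).
$$
Let $\Xi(\Sigma)$ be the second moment matrix of such a vector when $\mathbf W$ and the covariance $\Sigma$ are given.

On the event $\|\mathbf W\|\le C_0\sqrt p$, the vector $z_i$ is an odd, $C$-Lipschitz function of $(x_i',\epsilon_i)$. Gaussian concentration therefore gives Assumption 3.1(a), and $\sup_{\mathcal K}\|\Xi(\Sigma)\|\le C$.

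For $\omega=(\Omega_1,\Omega_2,\Omega_3,\tau_1,\tau_2)\in\mathcal S^3\times\mathbb R^2$, define the linear map
$$
L_{\mathbf W}(\omega)=\frac1p\begin{pmatrix}W\Omega_1W^\top&W\Omega_2W_\beta^\top\\W_\beta\Omega_2W^\top&W_\beta\Omega_3W_\beta^\top\end{pmatrix}+\begin{pmatrix}\tau_1I_m&0\\0&\tau_2I_r\end{pmatrix}.
$$
The norm of $\omega$ is the largest norm of its five components. Let $\mathcal P$ be the convex cone defined by $\left(\begin{smallmatrix}\Omega_1&\Omega_2\\\Omega_2&\Omega_3\end{smallmatrix}\right)\succeq0$ and $\tau_1,\tau_2\ge0$. On this cone, $L_{\mathbf W}(\omega)\succeq0$.

For $\Sigma\in\mathcal K$, put $s^2=\operatorname{Tr}\Sigma/p$ and define
$$
\omega(\Sigma)=\big(\theta_{lin}(s^2)^2\Sigma,\ \alpha\theta_{lin}(s^2)\Sigma,\ \alpha^2\Sigma,\ \theta_{chaos}^2(s^2),\ \sigma^2\big)\in\mathcal P,\qquad
\Xi^\lozenge(\Sigma)=L_{\mathbf W}(\omega(\Sigma)).
$$

**Lemma 4.1.** *In probability, $\ \sup_{\Sigma\in\mathcal K}\|\Xi(\Sigma)-\Xi^\lozenge(\Sigma)\|_{(r)}\to0$.*

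*Proof.* Fix $\varepsilon\in(0,1)$, and put $\ell=\lceil\varepsilon r\rceil$ and $K=\mathbf W\Sigma\mathbf W^\top/p$. Call a pair $\{a,b\}$, possibly with $a=b$, *bad* for $\Sigma$ if $|K_{ab}-s^2\mathbf 1_{a=b}|>\varepsilon$.

For fixed $\Sigma$, Bernstein's inequality shows that a given pair is bad with probability at most $2e^{-c\varepsilon^2p}$. Disjoint pairs are independent. The probability that some point of an $\varepsilon$-net of $\mathcal K$ has $\ell$ disjoint bad pairs is therefore at most
$$
(C/\varepsilon)^d\big(2N^2e^{-c\varepsilon^2p}\big)^\ell .
$$
This tends to zero because $d=o(pr)$. Work outside this event, and assume $\|\mathbf W\|\le C_0\sqrt p$.

Given $\Sigma\in\mathcal K$, take a maximal family of disjoint bad pairs for a nearest net point, and let $J$ be its union. Then $|J|\le2(\ell-1)\le2\varepsilon r$, and
$$
|K_{ab}-s^2\mathbf 1_{a=b}|\le C\varepsilon\qquad\text{for }a,b\notin J. \tag{4.8}
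$$

Consider a centered Gaussian pair $(g_a,g_b)$ with fixed variances and covariance $t$. Gaussian integration by parts gives
$$
\partial_t^j\,\mathbb E\,h_a(g_a)h_b(g_b)=\mathbb E\,h_a^{(j)}(g_a)h_b^{(j)}(g_b),\qquad j\le3 .
$$
By oddness, the terms $j=0$ and $j=2$ vanish at $t=0$. Taylor's formula thus yields
$$
\Xi(\Sigma)=\mathrm{diag}(\mu)\,K\,\mathrm{diag}(\mu)+\mathrm{diag}(\nu)+\mathcal R,\qquad\mathcal R_{aa}=0,\quad|\mathcal R_{ab}|\le C|K_{ab}|^3 .
$$
Here $(\mu_a,\nu_a)=(\theta_{lin}(K_{aa}),\theta^2_{chaos}(K_{aa}))$ for $a\le m$, and $(\mu_a,\nu_a)=(\alpha,\sigma^2)$ otherwise.

The matrix $\Xi^\lozenge(\Sigma)$ is obtained by dropping $\mathcal R$ and replacing $K_{aa}$ by $s^2$ in $\mu$ and $\nu$. On indices outside $J$, this replacement costs $C\varepsilon$ in operator norm, by (4.8). Moreover, for $a\notin J$,
$$
\sum_{b\notin J}|\mathcal R_{ab}|\le C\varepsilon\sum_bK_{ab}^2\le C\varepsilon\|K\|^2\le C\varepsilon .
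$$
The restriction of $\Xi(\Sigma)-\Xi^\lozenge(\Sigma)$ to $J^c\times J^c$ therefore has operator norm at most $C\varepsilon$. The remaining part has bounded operator norm and rank at most $2|J|\le4\varepsilon r$. Both parts have $\|\cdot\|_{(r)}$-norm at most $C\varepsilon$. ∎

The next lemma removes the dependence between the design and the weights.

**Lemma 4.2.** *Let $\mathbf W^*$ be an independent copy of $\mathbf W$. For $\Psi\in\{F,T\}$ and fixed $\rho$, in probability,*
$$
\sup_{\omega\in\mathcal P,\ \|\omega\|\le\rho}\big|\Psi(\Lambda+L_{\mathbf W}(\omega))-\Psi(\Lambda+L_{\mathbf W^*}(\omega))\big|\longrightarrow0 .
$$

*Proof.* Fix $\omega$. On the convex set $\{\|\mathbf W\|\le C_0\sqrt p\}$, the map $\mathbf W\mapsto L_{\mathbf W}(\omega)$ is $C/\sqrt p$-Lipschitz in Frobenius norm. By Lemma 2.1(i), $\mathbf W\mapsto\Psi(\Lambda+L_{\mathbf W}(\omega))$ is $C/\sqrt{pr}$-Lipschitz there. Extend it to all matrices by composing with the metric projection onto this set.

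By Gaussian concentration, the values of the extension at $\mathbf W$ and $\mathbf W^*$ differ by more than $\varepsilon$ with probability at most $4e^{-c\varepsilon^2pr}$. The extension is $C$-Lipschitz in $\omega$. A union bound over a net with $(C/\varepsilon)^{3d+2}$ points concludes the proof. ∎

### 4.3 Proof of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* Run a second experiment with the realized design $\boldsymbol\Sigma$, using new weights $\mathbf W^*$ and new Gaussian vectors, all independent of $\mathcal F_n$. Mark its quantities with a star. It satisfies Assumption 2.4 with initial $\sigma$-field $\mathcal F_n\vee\sigma(\mathbf W^*)$, and
$$
\mathbb E[R_\bullet^*\mid\mathcal F_n]=E_\bullet(\boldsymbol\Sigma). \tag{4.9}
$$

By Lemma 4.1, Theorem 3.2 applies to the first experiment, with $\mathcal V$ the range of $L_{\mathbf W}$, $\ \Xi_i^\lozenge=\Xi^\lozenge(\Sigma_i)$, and a large constant $\kappa\ge\lambda$. To apply it, we replace $z_i$ and $\Xi_i^\lozenge$ by zero on the event $\|\mathbf W\|>C_0\sqrt p$, which belongs to $\mathcal F_0$ and has vanishing probability. The theorem applies to the second experiment in the same way.

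Let $\omega$ be either $(0,0,0,\lambda,0)$ or $\tilde\omega=\frac1{\tilde n}\sum_j\omega(\tilde\Sigma_j)$. For $t\in[0,1]$, put
$$
A=\Lambda+tL_{\mathbf W}(\omega),\qquad\mathcal T(t)=T(A+S_n),
$$
and define $A^*$ and $\mathcal T^*$ in the same way. For $v\in(0,1]^n$, we have
$$
A[v]=\Lambda+L_{\mathbf W}\Big(t\omega+\frac1n\sum_iv_i\,\omega(\Sigma_i)\Big).
$$
The argument of $L_{\mathbf W}$ is bounded, lies in $\mathcal P$, and is the same in both experiments.

By Lemma 4.2, the differences $\Phi_A(v)-\Phi^*_{A^*}(v)$ and $T(A[v])-T(A^*[v])$ tend to zero in probability, uniformly in $v\in(0,1]^n$. By (2.2), the two minimizers satisfy $|v^\square-v^{\square*}|/\sqrt n\to0$. Theorem 3.2 and Lemma 2.1(ii) then give
$$
\mathcal T(t)-\mathcal T^*(t)\to0\quad\text{in probability.}
$$

With probability tending to one, both functions have second derivatives bounded by $C$. Hence, for each fixed $t>0$,
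$$
|\mathcal T'(0)-(\mathcal T^*)'(0)|\le Ct+o_{\mathbb P}(1),
$$
so this difference also tends to zero in probability.

The upper block of $U(\Lambda+S_n)$ is $-(\hat\theta_1,\dots,\hat\theta_r)$. By Lemma 2.1(i),
$$
R_{train}=T(\Lambda+S_n)-\partial_\Lambda T(\Lambda+S_n),\qquad
R_{test}=\partial_{\tilde\Xi}T(\Lambda+S_n),
$$
where $\tilde\Xi=\frac1{\tilde n}\sum_j\Xi(\tilde\Sigma_j)$. By Lemma 4.1, we may replace $\tilde\Xi$ by $L_{\mathbf W}(\tilde\omega)$ at a cost $o_{\mathbb P}(1)$. Thus $R_\bullet-R_\bullet^*\to0$ in probability.

It remains to check uniform integrability. Put $\bar y=\frac1{nr}\sum_{i,l}y_{il}^2$. Comparing with $\theta=0$ in (1.1) gives
$$
R_{train}\le\bar y,\qquad R_{test}\le\|\tilde\Xi\|(1+\bar y/\lambda)\le C(1+\|\mathbf W\|^2/p)(1+\bar y/\lambda).
$$
Each $y_{il}$ is conditionally centered Gaussian with variance at most $\sigma^2+\gamma^2|\beta_l|^2$. The risks are therefore bounded in $L^2$, and $\mathbb E|R_\bullet-R^*_\bullet|\to0$. Jensen's inequality and (4.9) finish the proof. ∎

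*Proof of Corollary 3.1.* Generate $n$ independent copies of $(\beta,(\epsilon_i)_i)$, independently of $\mathcal G_n$. Enlarge $\mathcal G_i$ by all the coefficient vectors and by the noises up to time $i$. This gives a model satisfying Assumption 2.4 with $r=n$ and the same design.

The conditional expectations $\mathbb E[R_\bullet\mid\mathcal G_n]$ are the same for $r=n$ as for $r=1$. Since $E_\bullet(\boldsymbol\Sigma)$ is $\mathcal G_n$-measurable, the claim follows from Theorem 3.1 and Jensen's inequality. Activations of polynomial growth are treated in Appendix A.3. ∎

**Remark 4.1.** Independent responses can also be appended when the rule sees the original labels. The proof above then gives $F(\Lambda+S_n)-F(\Lambda+S_n^*)\to0$ whenever $d=o(n^2)$. Thus $\frac1n\log\det(\lambda I_m+HH^\top/n)$ asymptotically takes its frozen value for every $\lambda>0$. This applies to the diagonal rule of Theorem 3.3(i), whose test risk does not take its frozen value.

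## 5 Sampling rules at the threshold

We prove Theorem 3.3. All rules in this section take values in $\mathcal D_0$ and do not use $W$. We write $\varphi=m/p$ and $\hat\Sigma=X^\top X/n$.

The bound (4.1) does not involve $\lambda$. Applying it to $x_i$ and to $z_i/(1+\|\mathbf W\|/\sqrt p)$ shows that $\|\hat\Sigma\|$ and $\|S_n\|$ have bounded moments of every order. The remainders in the resolvent expansions below are therefore uniform in $n$, in the rule, and in $\lambda\ge1$.

### 5.1 A rule that uses the labels

Consider one response. Gaussian integration by parts shows that the covariance between the features and the label, given $W,\beta,\Sigma$, is the vector $u(\Sigma)$ with coordinates
$$
u_a(\Sigma)=\theta_{lin}(w_a^\top\Sigma w_a/p)\;w_a^\top\Sigma\beta/\sqrt p .
$$
We have
$$
R_{test}=\sigma^2+|\beta|^2-2u(I_p)^\top\hat\theta+\hat\theta^\top\Xi(I_p)_{11}\hat\theta,\qquad
\hat\theta=\frac{HY}{n\lambda}+O(\lambda^{-2}).
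$$
Conditioning on $\mathcal F_{i-1}$ gives $\mathbb E\,u(I_p)^\top HY=\sum_i\mathbb E\,u(I_p)^\top u(\Sigma_i)$. The matrix $W$ is independent of $(\beta,\Sigma_i)$, and $w_a^\top\Sigma_iw_a/p\to1$ in every $L^q$. Averaging over the responses, we obtain
$$
\mathbb ER_{test}=\sigma^2+\alpha^2-\frac{2\varphi\,\theta_{lin}(1)^2}\lambda\cdot\frac1r\mathbb E\operatorname{Tr}(\bar\Sigma M)+O(\lambda^{-2})+o(1), \tag{5.1}
$$
where $\bar\Sigma=\frac1n\sum_i\Sigma_i$ and $M=\sum_l\beta_l\beta_l^\top$. For every fixed design in $\mathcal D_0$, the quantity $\frac1r\mathbb E\operatorname{Tr}(\bar\Sigma M)$ equals $\alpha^2$. It suffices to find a rule that makes it at least $\alpha^2+c$.

Use $\Sigma_i=I_p$ for $i\le n_1=\lfloor n/2\rfloor$. Put $g_l=\frac1{n_1}\sum_{i\le n_1}y_{il}x_i$, and let $\Pi$ be the orthogonal projection onto the span of $g_1,\dots,g_r$. For small $\varepsilon_0$, it has rank $r$ almost surely.

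The law of $(M,\Pi)$ is invariant under orthogonal conjugation. Hence $\Pi$ is uniformly distributed, and there are deterministic numbers $c_1,c_2$ such that
$$
\mathbb E[M\mid\Pi]=c_1\Pi+c_2(I_p-\Pi).
$$
By the Cauchy–Schwarz inequality,
$$
c_1=\mathbb E|\Pi\beta_1|^2\ge\mathbb E\frac{(\beta_1^\top g_1)^2}{|g_1|^2}\ge\frac{\alpha^4}{\mathbb E|g_1|^2}\ge c .
$$
Also $c_2\le r\alpha^2/(p-r)$. Thus $c_1-c_2\ge c/2$ if $\varepsilon_0$ is small.

Fix a small $\eta>0$, and decrease $\varepsilon_0$ so that $2r\le\eta p$. Choose $k=\lfloor\eta p/(2r)\rfloor$ disjoint blocks of $2r$ coordinates. In block $b$, the principal submatrix $\Pi_b$ has rank $r$ almost surely. Let $Q_b$ be the projection onto its range.

Let $B$ be block diagonal, equal to $2Q_b-I_{2r}$ on block $b$ and to zero on the remaining coordinates. Then $\|B\|\le1$, $\operatorname{Tr}B=0$, and
$$
\mathbb E\operatorname{Tr}(B\Pi)=\sum_b\mathbb E\operatorname{Tr}\Pi_b=\frac{2kr^2}p\ge\frac{\eta r}2 .
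$$
When $r=1$, use instead $\operatorname{sign}(\Pi_{jj}-\Pi_{j'j'})\,\mathrm{diag}(1,-1)$ on the block $\{j,j'\}$. Then $B$ is diagonal, and
$$
\mathbb E\operatorname{Tr}(B\Pi)=k\,\mathbb E|\Pi_{11}-\Pi_{22}|=\frac{4k}{\pi p}\ge\frac\eta\pi .
$$

Set $\Sigma_i=I_p+B$ for $i>n_1$. All covariances lie in a prescribed space of dimension at most $1+kr(2r+1)$. This is at most $\delta nr$ for small $\eta$ and large $n$. Finally,
$$
\frac1r\mathbb E\operatorname{Tr}(\bar\Sigma M)=\alpha^2+\frac{n-n_1}{nr}(c_1-c_2)\,\mathbb E\operatorname{Tr}(B\Pi)\ge\alpha^2+c\eta .
$$
By (5.1), this proves part (i). ∎

### 5.2 A rule that uses only the covariates

Let $h(t)=t$. For label-blind rules, $\mathbb ER_{test}$ does not depend on $r$, so we take $r=1$. Put $P=W^\top W/p$ and $g=X^\top Y/n$. Then $R_{test}=\sigma^2+|\hat\beta-\beta|^2$, where
$$
\hat\beta=W^\top\hat\theta/\sqrt p=\lambda^{-1}Pg-\lambda^{-2}P\hat\Sigma Pg+O(\lambda^{-3}).
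$$
After averaging over $\beta$ and the noise, the coefficient of $\lambda^{-2}$ in the risk is
$$
\frac{2\alpha^2}p\operatorname{Tr}(P\hat\Sigma P\hat\Sigma)+\frac{\alpha^2}p\operatorname{Tr}(P^2\hat\Sigma^2)+\frac{\sigma^2}n\operatorname{Tr}(P^2\hat\Sigma).
$$
For a deterministic symmetric matrix $B$, Wick's formula gives
$$
\mathbb E[PBP]=\frac{m(m+1)}{p^2}B+\frac m{p^2}(\operatorname{Tr}B)I_p .
$$
Moreover, $\operatorname{Tr}\hat\Sigma/p\to1$ in $L^2$. With $\mu_2=\frac1p\mathbb E\operatorname{Tr}\hat\Sigma^2$, it follows that
$$
\mathbb ER_{test}=e_n(\lambda)+\frac{\alpha^2(3\varphi^2+\varphi)}{\lambda^2}\,\mu_2+O(\lambda^{-3})+o(1), \tag{5.2}
$$
where $e_n(\lambda)$ does not depend on the rule. Since $\mathbb E|x_i|^4=p^2+O(p)$,
$$
\mu_2=\frac pn+\frac2{n^2p}\sum_{i<j}\mathbb E\,x_i^\top\Sigma_jx_i+o(1).
$$
For fixed designs, this equals $p/n+\operatorname{Tr}\bar\Sigma^2/p+o(1)$, which is at least $p/n+1+o(1)$.

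Now let $k=\lfloor\eta\min(n,p)\rfloor$ with $0<\eta\le1/4$, and use $\Sigma_i=I_p$ for $i\le k$. Restrict $x_1,\dots,x_k$ to their first $2k$ coordinates, and let $Q$ be the projection of $\mathbb R^{2k}$ onto their span. For $j>k$, set
$$
\Sigma_j=I_p-t\,\mathrm{diag}(2Q-I_{2k},0),\qquad t=k/n .
$$
This rule takes values in $\mathcal D_0$. For small $\eta$, it has $d\le1+k(2k+1)\le\delta n^2$. For $i<j$,
$$
\mathbb E\,x_i^\top\Sigma_jx_i=\begin{cases}p,&j\le k,\\p-2kt,&i\le k<j,\\p+2kt^2,&k<i.\end{cases}
$$
Therefore
$$
\mu_2\le\frac pn+1-\frac{2k^3(n-k)}{n^3p}+o(1).
$$
The subtracted term is bounded away from zero, so (5.2) proves part (ii). ∎

## Appendix

### A.1 Proof of Lemma 2.1

The formula for $T$ follows by block multiplication. Direct differentiation gives the formulas for $\partial_BF$ and $\partial_BT$, together with
$$
\partial_BG=-GBG,\qquad\partial_BU=-GBU .
$$
Let $\Theta=M_{11}^{-1}M_{12}$. Since $M\succeq\Lambda$, we have $\lambda\Theta^\top\Theta\preceq\Theta^\top M_{11}\Theta\preceq M_{22}$. Thus $\|U\|^2\le1+\rho/\lambda$, and repeated differentiation proves (ii).

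The matrix $UU^\top$ has rank $r$. Von Neumann's trace inequality gives
$$
|\operatorname{Tr}U^\top BU|\le r\|U\|^2\|B\|_{(r)},\qquad|\operatorname{Tr}GB|\le\lambda^{-1}N\|B\|_{(r)},
$$
which completes (i).

The first identity in (iii) is the matrix determinant lemma. For the second, note that each column $u$ of $U$ minimizes $u^\top Mu$ among vectors with the same lower block. Let $z^{(1)}$ be the upper block of $z$. Adding $zz^\top/n$ to $M$ increases this minimum by
$$
\min_{w\in\mathbb R^m}\Big\{w^\top M_{11}w+\frac1n\big(z^\top u+w^\top z^{(1)}\big)^2\Big\}=\frac{(z^\top u)^2}{n(1+q)}.
$$
Averaging over the $r$ columns gives the identity. ∎

### A.2 Proof of Lemma 2.2

Write $A_{11}$ and the $(\Xi_i^\lozenge)_{11}$ as sums of positive rank-one matrices. By the Cauchy–Binet formula, $\det(A[v])_{11}$ is a polynomial in $v$ with nonnegative coefficients. Its logarithm is therefore convex in the variables $t_i=\log v_i$.

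The function $e^t-1-t$ is strictly convex and coercive, and $F(A[v])\ge F(A)$. Hence $\Phi_A$ has exactly one critical point, which is its minimizer. The critical point equation is (2.1), and its right-hand side lies in $[1,1/v_{\min}]$.

On the cube $[\log v_{\min},0]^n$, the Hessian in the variables $t_i$ is at least $v_{\min}I_n/n$. Since $|v_i-v_i^\square|\le|\log v_i-\log v_i^\square|$ there, (2.2) follows. ∎

### A.3 Activations of polynomial growth

We complete the proof of Corollary 3.1. For $b\ge1$, put $h_b(t)=h(t)\psi(t/b)$, where $\psi$ is smooth, even, compactly supported and equal to one on $[-1,1]$. Then $h_b$ satisfies Assumption 2.2. For every fixed $t_0$,
$$
\varepsilon_b^2:=\sup_{t\le t_0}\mathbb E\big[(h-h_b)^2+(h'-h_b')^2\big](\sqrt t\,\xi)\longrightarrow0\qquad(b\to\infty).
$$

Put $Z=H/\sqrt n$ and $Q=(Z^\top Z+\lambda I_n)^{-1}$. Let $\Psi$ be the conditional second moment matrix of $(h(W\tilde x_j/\sqrt p),\tilde x_j)$, averaged over $j$. Averaging over $\beta$ and the noise gives
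$$
\mathbb E[R_{train}\mid\mathcal G_n]=\frac{\lambda^2}n\operatorname{Tr}\Big[Q^2\Big(\frac{\alpha^2}pXX^\top+\sigma^2I_n\Big)\Big],
$$
$$
\mathbb E[R_{test}\mid\mathcal G_n]=\sigma^2+\frac{\alpha^2}p\operatorname{Tr}V^\top\Psi V+\frac{\sigma^2}n\operatorname{Tr}QZ^\top\Psi_{11}ZQ,\qquad
V=\begin{pmatrix}ZQX/\sqrt n\\-I_p\end{pmatrix}.
$$
Up to constants, $Q$ and $ZQ$ are blocks of the resolvent of $\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$ at $\mathrm i\sqrt\lambda$. They are therefore bounded in operator norm, and Lipschitz functions of $Z$ in Frobenius norm.

Work on the event $\|W\|,\|X\|\le C\sqrt n$, and let $t_0$ bound the conditional variances of the preactivations. For odd $f$, a unit vector $u$ and $x\sim\mathcal N(0,\Sigma)$, the Gaussian Poincaré inequality gives
$$
\mathbb E_x\big(u^\top f(Wx/\sqrt p)\big)^2\le\|W\Sigma W^\top/p\|\ \max_a\mathbb E_xf'(w_a^\top x/\sqrt p)^2 .
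$$
Mark the quantities built from $h_b$ with a subscript $b$. Taking $f=h$ and $f=h-h_b$ gives $\|\Psi\|\le C$ and $\|\Psi-\Psi_b\|\le C\varepsilon_b$. Replacing $h$ by $h_b$, with the same covariates, thus changes each conditional risk by at most
$$
C\big(\|H-H_b\|_F/n+\varepsilon_b\big).
$$
Conditioning on $\mathcal G_{i-1}$ in column $i$ gives $\mathbb E\big[\|H-H_b\|_F^2\,\mathbf 1_{\|W\|\le C\sqrt n}\big]\le mn\varepsilon_b^2$.

By (4.1) and the Gaussian norm bound, the excluded event has probability at most $e^{-cn}$. The second moments of the risks grow at most polynomially in $n$, so this event contributes $o(1)$.

The replacement therefore changes the conditional risks by at most $C\varepsilon_b+o(1)$ in $L^1$. This bound is uniform over label-blind rules, including fixed designs. Apply the corollary to $h_b$, let $n\to\infty$, and then let $b\to\infty$. ∎
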